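# Sharp Last-Iterate Tracking Rates for Entropy-Regularized Policy Optimization in Drifting Continuous-action Zero-sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

PORL (Qin et al., 2022) was designed for non-stationary tasks and games, but its last-iterate guarantee concerns a fixed game. We determine how closely it can follow a changing one. We consider single-state zero-sum games on $[-1,1]^d$, $d\ge2$, with exact action values and bounded Lipschitz payoffs that move by at most $\delta$ per round. Let $\delta$ be small in terms of $d$, and put $\Lambda=d\log(1/\delta)$. With simultaneous updates and the best preassigned parameter schedule shared by the players, the worst-case long-run exploitability of PORL is $\Theta(\delta^{1/4}\Lambda^{3/4})$. Over all rules that play the softmax of a time-invariant linear filter of observed values, with subexponential weights, the optimum is $\Theta(\delta^{1/3}\Lambda^{2/3})$. This class includes constant-parameter optimism, momentum, critic averaging and alternation. A rule that averages policies attains $O(\delta^{1/2}\Lambda^{1/2})$, and so outperforms the whole class.

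## 1 Introduction

A learner in a game faces two kinds of change: its opponent adapts, and the payoffs may move. Qin et al. (2022) address both with PORL, a mirror descent method with an entropy bonus and a KL penalty. They prove that its last iterate converges linearly to the regularized equilibrium of a fixed continuous-action game. They prefer the last iterate to the policy averages used in neural fictitious self-play (NFSP; Heinrich and Silver, 2016), and they partly credit it for the robustness seen in their non-stationary experiments.

Their theorem leaves open what accuracy is possible when the payoffs keep moving. One might hope to improve that accuracy by annealing the temperature, adding optimism, smoothing the critic or alternating the players. These changes all keep the log-policy linear in the observed action values.

We find the limits of such changes in single-state zero-sum games with exact values, bounded Lipschitz payoffs on $[-1,1]^d$, $d\ge2$, and small drift $\delta$ per round. The table gives the worst-case long-run exploitability of the policies actually played. Here $\Lambda=d\log(1/\delta)$ and the implied constants are absolute.

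| Rule | Exploitability |
|---|---|
| Simultaneous PORL, best preassigned shared schedule | $\Theta(\delta^{1/4}\Lambda^{3/4})$ |
| Softmax of the best time-invariant linear filter (subexponential weights) | $\Theta(\delta^{1/3}\Lambda^{2/3})$ |
| Running mixture of soft best responses | $O(\delta^{1/3}\Lambda^{2/3})$ |
| Running mixture with optimism | $O(\delta^{1/2}\Lambda^{1/2})$ |

The two lower bounds are the main results. An accurate softmax player must react strongly to small payoff differences, so it turns slow drift into fast policy movement. We construct games in which this movement makes a rarely played set of the opponent's actions profitable. A filter quick enough to revive those actions makes self-play unstable in another game. For general time-invariant filters, Harnack's inequality quantifies this conflict.

## 2 Preliminaries

Both players act in $A=[-1,1]^d$. Integrals and densities refer to the uniform probability measure. Let $\mathcal G_\delta$ be the set of sequences $Q_t:A\times A\to[-1,1]$, $t\ge0$, such that each $Q_t$ is 1-Lipschitz in each argument for the $\ell_\infty$ norm and
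$$\|Q_{t+1}-Q_t\|_\infty\le\delta .$$
The sequence is fixed before play. In round $t$ the players use densities $\pi_t=(\pi_{1,t},\pi_{2,t})$ and observe their respective action values
$$q_{1,t}(a)=\int Q_t(a,b)\pi_{2,t}(b)\,db,\qquad q_{2,t}(b)=-\int Q_t(a,b)\pi_{1,t}(a)\,da .$$
The exploitability, or duality gap, is
$$\mathrm{Gap}_t(\pi_t)=\max q_{1,t}+\max q_{2,t}=\sum_{i=1}^2\big(\max q_{i,t}-\langle\pi_{i,t},q_{i,t}\rangle\big).$$
The *tracking error* of a learning rule is the accuracy it guarantees after an arbitrarily long burn-in:
$$\mathcal E=\limsup_{t\to\infty}\ \sup_{Q\in\mathcal G_\delta}\mathrm{Gap}_t(\pi_t).$$
The rule may be tuned to $d$ and $\delta$.

**Other notations.** We write $\langle f,g\rangle=\int fg$, $\mathrm{sm}(z)=e^z/\int e^z$ and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants. All theorems assume $d\ge2$ and $0<\delta\le\delta_0(d)$, where $\delta_0(d)$ does not depend on the rule.

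## 3 Related Work

### 3.1 Entropy regularization, optimism and fictitious play

With exact values, PORL is magnetic mirror descent with a uniform magnet (Sokota et al., 2022). In fixed games with payoffs in $[-1,1]$, their analysis permits step sizes $\eta\le\alpha$ at temperature $\alpha$. Cen et al. (2021) combine regularization with optimism (Rakhlin and Sridharan, 2013) to permit constant steps. Our optimistic PORL is a minor variant of their method.

The mixture rules also come from earlier work. The plain one is smooth fictitious play with a constant step. The optimistic one is a discrete relative of derivative-action fictitious play (Shamma and Arslan, 2005), and a discounted relative of the average-to-last-iterate reduction of Cai et al. (2025). Our upper bounds adapt the Lyapunov function of Hofbauer and Hopkins (2005) to drift.

### 3.2 Time-varying games and lower bounds

Duvocelle et al. (2018) study equilibrium tracking under strong monotonicity. Zhang et al. (2022) and Anagnostides et al. (2023) bound cumulative gaps in finite-dimensional zero-sum games, using measures of payoff and equilibrium variation. Liu et al. (2026) study tracking through a discounted regret. Feng et al. (2023) separate optimism from extragradient in unconstrained time-varying games. We know of no earlier matching bounds, in terms of payoff drift, for the last iterate of entropy-regularized methods.

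The closest lower-bound mechanism is that of Cai et al. (2024). They show that optimistic multiplicative weights can be arbitrarily slow in a fixed game because it does not forget; see also Lazarsfeld et al. (2026). We use the same slow recovery of suppressed actions, but our bounds also cover rules that forget at any rate.

Testing stationary linear methods through their characteristic roots follows Arjevani et al. (2016) and Golowich et al. (2020). Mapping a slit plane conformally to study an interval of feedback gains is an idea from robust control (Tannenbaum, 1980).

## 4 Methods

Started from uniform policies, the exact PORL update with temperature $\alpha_t\ge0$ and step size $\eta_t>0$ is
$$\pi_t=\mathrm{sm}(z_t),\quad z_0=0,\quad z_{t+1}=(1-\theta_t)z_t+\beta_tq_t,\qquad \beta_t=\frac{\eta_t}{1+\eta_t\alpha_t},\quad\theta_t=\alpha_t\beta_t. \tag{1}$$

More generally, a *Gibbs rule* plays
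$$\pi_{i,t}=\mathrm{sm}\big((H^iq_i)_t\big),\qquad (H^iq_i)_t=\sum_{s=0}^t h^i_{t,s}\,q_{i,s},$$
with real weights fixed in advance. We require $h^1_{t,t}=0$. We allow $h^2_{t,t}\neq0$, which lets player 2 move after player 1. The *gain* of player $i$ is $S_{i,t}=\sum_s h^i_{t,s}$.

A Gibbs rule is *time-invariant* if $h^i_{t,s}=h^i_{t-s}$ and the weights are subexponential, meaning that
$$G_i(w)=\sum_{k\ge0}h^i_kw^k$$
converges for $|w|<1$. The weights may have either sign and may differ between the players. Constant-parameter PORL has $G_i(w)=\beta w/(1-(1-\theta)w)$. The class also contains its variants with constant optimism or momentum, fixed delays, sliding-window or Polyak-averaged critics, and alternating updates.

Algorithm 1 gives all our upper bounds. In Gibbs mode with $o=0$ it is PORL with $\eta=\alpha/(8-\alpha^2)$.

> **Algorithm 1** (run by each player)
>
> Choose $\alpha\in(0,1]$ and an optimism switch $o\in\{0,1\}$. Set $\theta=\alpha^{2-o}/8$ and $\beta=\theta/\alpha$. Let $\bar p_0$ be uniform and $z_{-1}=z_0$. Define
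> $$p_t=\mathrm{sm}\big(z_t+o(z_t-z_{t-1})\big),\qquad \bar p_{t+1}=(1-\theta)\bar p_t+\theta p_t .$$
> *Gibbs mode:* start from $z_0=0$. In round $t$, play $p_t$, observe $q_t$, and set $z_{t+1}=(1-\theta)z_t+\beta q_t$.
>
> *Mixture mode:* in round $t$, play $\bar p_t$, observe $q_t$, and set $z_t=q_t/\alpha$.

**Theorem 1.** *Let both players run (1), either with a shared preassigned schedule $(\alpha_t,\eta_t)$ or with their own constant parameters $(\alpha_i,\eta_i)$. Then*
$$\mathcal E\ge c\,\delta^{1/4}\Lambda^{3/4}.$$
*The shared constants $\alpha=(\delta/\Lambda)^{1/4}$ and $\eta=\alpha/(8-\alpha^2)$ give $\mathcal E\le C\delta^{1/4}\Lambda^{3/4}$.*

**Theorem 2.** *Every time-invariant Gibbs rule satisfies*
$$\mathcal E\ge c\,\delta^{1/3}\Lambda^{2/3}.$$
*Gibbs mode with $o=1$ and $\alpha=(\delta/\Lambda)^{1/3}$ is such a rule, and it has $\mathcal E\le C\delta^{1/3}\Lambda^{2/3}$.*

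Thus one step of optimism is optimal, up to a constant, among all time-invariant linear uses of the history. Policy averaging does better.

**Theorem 3.** *Mixture mode has $\mathcal E\le C\delta^{1/3}\Lambda^{2/3}$ for $o=0$ and $\alpha=(\delta/\Lambda)^{1/3}$. It has $\mathcal E\le C\delta^{1/2}\Lambda^{1/2}$ for $o=1$ and $\alpha=(\delta/\Lambda)^{1/2}$.*

For $o=0$, the two modes differ only in how they combine the current policy with the soft best response $\mathrm{sm}(q_t/\alpha)$. PORL takes a geometric mean, and fictitious play takes an arithmetic mean. This difference alone changes the exponent.

In the definition of $\mathcal E$, the hard game may depend on the round being tested. For stable rules one game suffices. Put $\sigma_0=9/500$. Call a time-invariant rule *stable* if its weights are absolutely summable and
$$1+\sigma^2G_1(w)G_2(w)\ne0\qquad\text{for } |w|<1,\ 0<\sigma\le\sigma_0 .$$
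This condition excludes exponentially growing modes in the linearization at the uniform equilibrium of the fixed games $3\sigma a_1b_1$.

**Theorem 4.** *For each stable rule there is one sequence in $\mathcal G_\delta$ on which $\mathrm{Gap}_t\ge c\delta^{1/3}\Lambda^{2/3}$ for a set of rounds of lower density at least $1/3$. For (1) with shared constants $0<\eta\le\alpha$, the same holds with $c\delta^{1/4}\Lambda^{3/4}$.*

For these rules the lower bounds therefore apply to the time-averaged gap too. All proofs are in Appendix B.

## 5 Hard Environments

Fix a target accuracy
$$\epsilon=c\,\delta^{1/(k+1)}\Lambda^{k/(k+1)},$$
with $k=3$ for PORL and $k=2$ for general filters. Define
$$N=\frac{\Lambda}{40\epsilon},\qquad U=\frac{400\epsilon}{\sigma_0},\qquad\text{so that}\qquad \frac{\delta N^k}{U}=\frac{\sigma_0}{400\cdot40^k\,c^{k+1}}. \tag{2}$$
Choosing $c$ small makes the last ratio exceed any given absolute constant. With $c$ and $d$ fixed and $\delta\to0$,
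$$N\to\infty,\qquad \delta/U\to0,\qquad U^5/\delta\to0. \tag{3}$$

**Stationary environments.** A narrow reward peak forces a large gain.

**Lemma 1.** *For each player $i$ there is a fixed game in which any Gibbs rule has $\mathrm{Gap}_t>\epsilon$ whenever $S_{i,t}\le2N$.*

Hence, if $\mathcal E<\epsilon$, there is $t_0\ge1$ such that
$$\sup_{Q\in\mathcal G_\delta}\mathrm{Gap}_t\le\epsilon\quad\text{and}\quad S_{1,t},S_{2,t}\ge N\qquad\text{for all }t\ge t_0. \tag{4}$$

**Non-stationary environments.** The main construction embeds a scalar linear feedback loop exactly in the first action coordinates. Player $i$ receives a signal $r_i$ and tilts its policy by $u_i=H^ir_i$. The second coordinate of player 1 carries slightly penalized actions that profit from $u_2$. Condition (iii) below says that player 1 does not react enough to start playing them.

**Lemma 2.** *Consider a Gibbs rule with $S_{1,t},S_{2,t}\ge N$ for $t\ge t_0$. Let $|\sigma|\le\sigma_0$ and $t_0\le T\le\infty$. Let $r_1,r_2$ be real sequences that vanish before $t_0$, and put $u_i=H^ir_i$. Suppose that, up to time $T$:*

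*(i) $|r_{i,t}|\le 2U$ and $|u_{i,t}|\le2U$ for both players;*

*(ii) each of the sequences $r_1-\sigma u_2$ and $r_2+\sigma u_1$ changes by at most $\delta/2$ per round;*

*(iii) $|(H^1u_2)_t|\le US_{1,t}/3$ for $t\ge t_0$.*

*Then some sequence in $\mathcal G_\delta$ has $\mathrm{Gap}_t>\epsilon$ at every $t\le T$ with $|u_{2,t}|\ge U$. The statement also holds with the players exchanged.*

**Environments for time-invariant rules.** Exponential signals turn Lemma 2 into two constraints on $G_1$ and $G_2$. The first excludes unstable feedback. The second requires a quick response.

**Lemma 3.** *Suppose a time-invariant Gibbs rule has $\mathcal E<\epsilon$, and put $B=N/8$.*

*(a) On the open unit disc, $G_1G_2$ takes no value in $[-B^2,-\sigma_0^{-2}]$.*

*(b) There is $w_*\in(0,1)$ with $\min_iG_i(w_*)=B$ and $1-w_*\ge\delta N/(24U)$.*

The function $G_1G_2$ vanishes at $0$. By Harnack's inequality, (a) lets it reach $B^2$ only within distance $O(1/N)$ of the unit circle. Comparing this with (b) proves the lower bound in Theorem 2.

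## 6 Conclusion

In the exact-value, single-state model, the best tracking exponent is $1/4$ for simultaneous PORL with a preassigned shared schedule, and $1/3$ for time-invariant Gibbs rules. Optimistic policy averaging reaches $1/2$, at the cost of representing a mixture.

The lower bounds do not cover weights chosen from the observations, general time-varying filters, other regularizers or $d=1$. We do not claim that $1/2$ is optimal among all algorithms. The results also make no prediction about experiments with learned critics and neural policies.

## Appendix A. Notations for Joint Policies

For pairs of functions, $\mathrm{sm}$ acts on each component, and inner products and KL divergences are summed over the players. Set
$$\|\mu\|^2=\|\mu_1\|_1^2+\|\mu_2\|_1^2,\qquad \|z\|_*^2=\|z_1\|_\infty^2+\|z_2\|_\infty^2 .$$
A joint policy has norm $\sqrt2$. Let $J_t$ be the linear operator that sends a joint policy to its pair of action values in $Q_t$. Then
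$$\langle\mu,J_t\mu\rangle=0,\qquad\|J_t\mu\|_*\le\|\mu\|,\qquad\|(J_{t+1}-J_t)\mu\|_*\le\delta\|\mu\|.$$
The function $\mathrm{Gap}_t(\pi)=\sup_{\pi'}\langle\pi',J_t\pi\rangle$ is $\sqrt2$-Lipschitz. Pinsker's inequality and Hoeffding's lemma give, respectively,
$$KL(p,p')\ge\tfrac12\|p-p'\|^2,\qquad KL(\mathrm{sm}(z),\mathrm{sm}(z'))\le\tfrac12\|z-z'\|_*^2. \tag{5}$$

## Appendix B. Proof Details

### B.1 Proof of the upper bounds in Theorems 1–3

**Lemma 4.** *Let $\delta\le\min\{\alpha,1/2\}$. In either mode of Algorithm 1, after a time depending only on $\alpha$ and $\delta$,*
$$\mathrm{Gap}_t(\bar p_t)\le C\Big(\alpha\Lambda+\frac\delta\theta\Big),\qquad \mathrm{Gap}_t(p_t)\le C\Big(\alpha\Lambda+\frac{\delta}{\alpha\theta}\Big).$$

*Proof.* Put
$$\mu_t=p_t-\bar p_t,\quad \Delta_t=z_{t+1}-z_t,\quad \xi_t=\alpha z_t-J_t\bar p_t,\quad\kappa=2\delta/\alpha .$$
In mixture mode, $\xi_t=0$ and $\Delta_t=\beta J_t\mu_t+(J_{t+1}-J_t)\bar p_{t+1}/\alpha$. In Gibbs mode,
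$$\xi_{t+1}=(1-\theta)\xi_t-(J_{t+1}-J_t)\bar p_{t+1},\qquad\Delta_t=\beta J_t\mu_t-\beta\xi_t,$$
so $\|\xi_t\|_*\le\sqrt2\big((1-\theta)^t+\delta/\theta\big)$. In both modes, for large $t$,
$$\|\xi_t\|_*\le2\delta/\theta,\qquad\Delta_t=\beta J_t\mu_t+e_t,\qquad\|e_t\|_*\le\kappa. \tag{6}$$

Let $\tilde p_t=\mathrm{sm}(z_t)$ and $V_t=KL(\bar p_t,\tilde p_t)$. By Pinsker's inequality, KL is 1-strongly convex in its first argument. Hence
$$V_{t+1}\le(1-\theta)KL(\bar p_t,\tilde p_{t+1})+\theta KL(p_t,\tilde p_{t+1})-\tfrac{\theta(1-\theta)}2\|\mu_t\|^2 .$$
Expanding the logarithms gives
$$KL(\bar p_t,\tilde p_{t+1})=V_t+KL(p_t,\tilde p_{t+1})-KL(p_t,\tilde p_t)+\langle\mu_t,\Delta_t\rangle .$$
Since $\langle\mu_t,\Delta_t\rangle=\langle\mu_t,e_t\rangle$ and $\theta\le1/8$,
$$V_{t+1}\le(1-\theta)V_t+KL(p_t,\tilde p_{t+1})-\tfrac7{16}\|p_t-\tilde p_t\|^2+\kappa\|\mu_t\|-\tfrac\theta4\|\mu_t\|^2. \tag{7}$$

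Set $D_t=\|\Delta_t-\Delta_{t-1}\|_*$ and $\Phi_t=V_t+\frac o2D_{t-1}^2$. We claim that, for large $t$,
$$\Phi_{t+1}\le(1-\theta)\Phi_t+\kappa\|\mu_t\|-\tfrac\theta8\|\mu_t\|^2+36\kappa^2. \tag{8}$$

If $o=0$, then $p_t=\tilde p_t$ and $\beta^2=\theta/8$. By (5) and (6), $KL(p_t,\tilde p_{t+1})\le\frac\theta8\|\mu_t\|^2+\kappa^2$, which gives (8).

If $o=1$, then $\beta=1/8$. By (5), $KL(p_t,\tilde p_{t+1})\le D_t^2/2$ and $\|p_{t-1}-\tilde p_t\|\le D_{t-1}$. We also have
$$(1-\theta)(\mu_t-\mu_{t-1})=p_t-p_{t-1}-\theta\mu_t,\qquad \|\beta(J_t-J_{t-1})\mu_{t-1}\|_*\le\kappa .$$
Thus (6) yields $D_t\le\frac17\big(\|p_t-\tilde p_t\|+D_{t-1}+\theta\|\mu_t\|\big)+3\kappa$, and so
$$D_t^2\le\tfrac4{49}\big(\|p_t-\tilde p_t\|^2+D_{t-1}^2+\theta^2\|\mu_t\|^2\big)+36\kappa^2 .$$
Adding $D_t^2/2$ to (7) and substituting this bound proves (8).

Since $\|z_{i,t}\|_\infty\le1/\alpha$, the quantity $\Phi_t$ is bounded in terms of $\alpha$ alone. In (8), the two terms containing $\mu_t$ total at most $\min\{2\kappa^2/\theta,\,3\kappa\}$. Also $\kappa\le2$. Iterating (8) therefore gives, for large $t$,
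$$\Phi_t\le C\min\{\kappa^2/\theta^2,\ \kappa/\theta\}. \tag{9}$$

For a 1-Lipschitz function $f$, integration over a cube of side $\alpha$ in $A$ containing a maximizer shows that
$$\max f\le\alpha\log\int e^{f/\alpha}+\alpha\big(1+d\log(2/\alpha)\big).$$
Apply this to both components of $J_t\bar p_t=\alpha z_t-\xi_t$. We have $V_t\ge\sum_i\log\int e^{z_{i,t}}-\langle\bar p_t,z_t\rangle$ and $\langle\bar p_t,J_t\bar p_t\rangle=0$, so
$$\mathrm{Gap}_t(\bar p_t)\le\alpha V_t+2\sqrt2\|\xi_t\|_*+C\alpha\Lambda .$$
With (6) and (9), this is the first assertion.

If $o=0$, then $\|\mu_t\|\le\sqrt{2V_t}$. If $o=1$, then
$$(1-\theta)\|\mu_t\|=\|p_t-\bar p_{t+1}\|\le D_t+\sqrt{2V_{t+1}}\le2\sqrt{\Phi_{t+1}} .$$
In both cases (9) gives $\|\mu_t\|\le C\kappa/\theta$. The second assertion follows because the gap is Lipschitz. ∎

The drift term for the played policy is $8\delta/\alpha^{3-o}$ in Gibbs mode and $8\delta/\alpha^{2-o}$ in mixture mode. Balancing it with $\alpha\Lambda$ gives all four upper bounds. Gibbs mode with $o=1$ is time-invariant, with $G_i(w)=(2-w)\beta w/(1-(1-\theta)w)$.

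### B.2 Proof of Lemma 1

Give player $i$ the reward $(4\epsilon-\|a\|_\infty)_+$ for its own action $a$, regardless of the opponent. The support of this reward has measure $(4\epsilon)^d$. If $S_{i,t}\le2N$, the policy gives the support probability at most
$$(4\epsilon)^de^{8\epsilon N}=(4\epsilon\delta^{-1/5})^d\le\tfrac12,$$
where the last step uses (3). The gap is then at least $2\epsilon$. ∎

### B.3 Proof of Lemma 2

On $[-1,1]$ define
$$\phi(x)=\operatorname{sign}(x)\,(|x|-\tfrac25)_+,\qquad\psi(x)=\min\{|x|,\tfrac25\}.$$
Then $\nu:=\int\phi^2=9/125=4\sigma_0$ and $\int\phi^4=3\nu^2$. The fourth cumulant and all odd cumulants of $\phi$ vanish. Therefore
$$m(u):=\frac{\int\phi\, e^{u\phi}}{\nu\int e^{u\phi}}=u+O(|u|^5)\qquad(|u|\le1). \tag{10}$$

**Target values.** Write $a=(x,x',\dots)$ and $b=(y,\dots)$. We prescribe
$$\hat q_{1,t}(a)=r_{1,t}\phi(x)+\sigma_0\big(u_{2,t}\phi(x')-U\psi(x')\big),\qquad\hat q_{2,t}(b)=r_{2,t}\phi(y),$$
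and put $\hat\pi_{i,t}=\mathrm{sm}((H^i\hat q_i)_t)$. These are product densities. Under them, $\phi(x)$ has mean $\nu m(u_{1,t})$ and $\phi(y)$ has mean $\nu m(u_{2,t})$.

Let $\ell_t$ be the mean of $\phi(x')$. For $t<t_0$ the density of $x'$ is even, so $\ell_t=0$. For $t\ge t_0$ put $K=\sigma_0US_{1,t}\ge10\Lambda$. The unnormalized log-density of $x'$ is
$$\sigma_0(H^1u_2)_t\,\phi(x')-K\psi(x').$$
By (iii), it is at most $-K/5$ on $\{|x'|\ge2/5\}$, a set of measure $3/5$ outside which $\phi$ vanishes. It is at least $-K/10$ on $\{|x'|\le1/10\}$, a set of measure $1/10$. Hence
$$|\ell_t|\le6e^{-K/10}\le6\delta^2. \tag{11}$$

**The game.** For $t\le T$ let
$$Q_t(a,b)=\frac{\big(\sigma\phi(x)+\sigma_0\phi(x')\big)\phi(y)}{\nu}-\sigma_0U\psi(x')+f_t\phi(x)+f'_t\phi(x')-g_t\phi(y),$$
where
$$f_t=r_{1,t}-\sigma m(u_{2,t}),\qquad f'_t=\sigma_0\big(u_{2,t}-m(u_{2,t})\big),\qquad g_t=r_{2,t}+\sigma m(u_{1,t})+\ell_t/4 .$$
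If $T$ is finite, set $Q_t=Q_T$ afterwards.

The first term of $Q_t$ has supremum norm and Lipschitz constants at most $3/10$. The other coefficients are $O(U)$. By (i), (ii), (10), (11) and (3),
$$\|Q_{t+1}-Q_t\|_\infty\le\tfrac35\delta+O(U^5+\delta^2)\le\delta .$$
So the sequence belongs to $\mathcal G_\delta$.

**The play.** By substitution, the values in $Q_t$ against $\hat\pi_t$ equal $\hat q_{1,t}$ and $\hat q_{2,t}$ up to additive constants. Such constants do not affect a softmax. Induction in the order $\pi_{1,t},q_{2,t},\pi_{2,t},q_{1,t}$ shows that the rule plays exactly $\hat\pi_t$ up to time $T$.

Suppose $|u_{2,t}|\ge U$. By changing only $x'$ to $\operatorname{sign}(u_{2,t})$, player 1 gains at least
$$\sigma_0\big(\tfrac35U-\tfrac25U-2U|\ell_t|\big)=80\epsilon\,(1-10|\ell_t|)>\epsilon .$$
To exchange the players, replace $\sigma$ by $-\sigma$, carry out the construction with the indices swapped, and use $-Q_t(b,a)$. ∎

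### B.4 Proof of Lemma 3

Take $t_0$ from (4) and fix $0<|w|<1$. Say that a sequence depending on $T$ has *amplitude* $\hat r\in\mathbb C$ if it equals $\operatorname{Re}(\hat rw^{T-t})+o(1)$, uniformly in $0\le t\le T$, as $T\to\infty$ with $\delta$ fixed.

We use inputs $r_t=\operatorname{Re}(\hat rw^{T-t})\mathbf 1_{t\ge t_0}$. A filter with weights $h_j$ and generating function $G$ sends such an input to a sequence of amplitude $G(w)\hat r$. Indeed, the error is at most
$$|\hat r|\,|w|^{T-t}\sum_{j>t-t_0}|h_j||w|^j .$$
The power of $|w|$ is small for $t\le T/2$, and the tail sum is small for $t>T/2$. This applies to $H^1$, $H^2$ and their composition.

(a) Suppose $G_1(w)G_2(w)=-\sigma^{-2}$ with $1/B\le\sigma\le\sigma_0$. Then $w\ne0$. By the symmetry in Lemma 2, we may assume $|G_1(w)|\le1/\sigma\le|G_2(w)|$. Choose
$$\hat r_1=\tfrac32\sigma U,\qquad\hat r_2=\tfrac32U/G_2(w).$$
The amplitude of $u_2$ is $\frac32U$, and those of $r_1,r_2,u_1$ have no larger modulus. Both sequences in (ii) have amplitude zero. The amplitude of $H^1u_2$ has modulus at most $\frac32UB<UN/3$. For large $T$, Lemma 2 gives $\mathrm{Gap}_T>\epsilon$, contradicting (4).

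(b) Since $G_i(w)=(1-w)\sum_tS_{i,t}w^t$, we have $\liminf_{w\uparrow1}G_i(w)\ge N$. Also $G_1(0)=0$. By continuity, $\min_iG_i(w_*)=B$ for some $w_*\in(0,1)$. By symmetry, assume $G_1(w_*)=B\le G_2(w_*)$.

Take $w=w_*$, $\sigma=0$, $r_1=0$ and $\hat r_2=\frac32U/G_2(w_*)\le12U/N$. As in (a), conditions (i) and (iii) hold for large $T$, and $u_{2,T}\ge U$. The increments of $r_2$ are at most $12U(1-w_*)/N+o(1)$. If $1-w_*<\delta N/(24U)$, then (ii) holds too, contradicting (4). ∎

### B.5 Proof of the lower bound in Theorem 1

Take $k=3$ and suppose $\mathcal E<\epsilon$, so that (4) holds. We show $\delta N^3\le CU$ with $C$ independent of $c$. This contradicts (2) for small $c$.

**Player-specific constants.** The gain of player $i$ is at most $1/\alpha_i$, so $\theta_i\le\beta_i/N$. With $\zeta=1/w$, the equation $1+\sigma_0^2G_1G_2=0$ becomes
$$(\zeta-1+\theta_1)(\zeta-1+\theta_2)+\sigma_0^2\beta_1\beta_2=0 .$$
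By Lemma 3(a), neither root has modulus above one. Their product is therefore at most one, which gives
$$\sigma_0^2\beta_1\beta_2\le\theta_1+\theta_2\le(\beta_1+\beta_2)/N .$$
Thus $\min_i\beta_i\le2/(\sigma_0^2N)$. For both players $B\le G_i(w_*)\le\beta_i/(1-w_*)$, so $1-w_*\le C/N^2$. Lemma 3(b) now gives $\delta N^3\le CU$.

**Shared schedules.** Drop the player index from $H$ and $S$. Put $\gamma_t=\beta_t/S_{t+1}\in(0,1]$. For any sequence $r$ and $t\ge1$, the quantity $\bar r_t=(Hr)_t/S_t$ is a convex combination of $r_0,\dots,r_{t-1}$, and
$$\bar r_{t+1}=(1-\gamma_t)\bar r_t+\gamma_tr_t. \tag{12}$$

*Step 1: $\sum_t\gamma_t=\infty$.* Otherwise choose $s\ge t_0$ with $\sum_{t\ge s}\gamma_t\le1/2$. Let $Q_t(a,b)=r_ta_1$, where $r_t=\min\{1,-1+\delta(t-s)_+\}$. By (12), $\bar r_t\le0$ always, so the mean of $a_1$ is never positive. The gap is eventually at least one, contradicting (4).

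*Step 2: some long interval has small total weight.* Define signals recursively by
$$r_{1,t}=\sigma_0u_{2,t}+\tfrac\delta2\mathbf 1_{t=t_0},\qquad r_{2,t}=-\sigma_0u_{1,t},\qquad u_i=Hr_i .$$
Suppose $\max_i|u_{i,T}|\ge U$ at a first time $T$. Scale all signals down so that equality holds. Conditions (i) and (ii) hold with $\sigma=\sigma_0$. Applying $H$ to the defining equations and using (3) gives, for both $i$ and $t_0\le t\le T$,
$$|(Hu_i)_t|\le(U+\delta S_t)/\sigma_0\le US_t/3 .$$
Lemma 2 then contradicts (4). So the original sequences $u_1,u_2$ are bounded.

Consequently $\zeta_t=(u_{1,t}+\mathrm iu_{2,t})/S_t$ is bounded. It is nonzero at $t_0+1$, and by (12),
$$\zeta_{t+1}=(1-\gamma_t-\mathrm i\sigma_0S_t\gamma_t)\zeta_t\qquad(t>t_0).$$
Put $M=\sigma_0^2N^2$, which is large by (3). For $\gamma\in[0,1]$,
$$(1-\gamma)^2+M\gamma^2\ge1+2\gamma-\tfrac4M\ge(1+2\gamma)\big(1-\tfrac4M\big)\ge e^{\gamma-8/M}.$$
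Boundedness of $\zeta_t$ thus forces $\limsup_T\frac1T\sum_{t\le T}\gamma_t\le8/M$. With $n=\lfloor M/1000\rfloor$, there is therefore $s\ge t_0$ such that
$$\sum_{s\le t<s+n}\gamma_t\le\tfrac1{100}.$$

*Step 3: move the payoff during this interval.* Let $\rho_t=\min\{1,(t-s)_+/n\}$ and $v=H\rho\ge0$. By Step 1, there is a first $T'$ with $\sum_{s+n\le t<T'}\gamma_t\ge1/100$. Put $v^*=\max_{t<T'}v_t$. From (12),
$$v_{T'}\ge N(1-e^{-1/100})\ge\frac N{200},\qquad\bar v_t\le\frac{v^*}{50}\quad(t<T'),\qquad\bar v_{T'}\le v^* .$$
If $v^*\ge N/600$, let $T<T'$ attain $v^*$. Otherwise let $T=T'$. In either case,
$$v_T\ge N/600,\qquad v_t\le v_T,\qquad\bar v_t\le v_T/3\qquad(1\le t\le T).$$
Take $\sigma=0$, $r_1=0$ and $r_2=U\rho/v_T$. Then (i) and (iii) hold, and $u_{2,T}=U$. By Lemma 2 and (4), condition (ii) must fail. Hence $600U/(Nn)>\delta/2$, which gives $\delta N^3\le CU$. ∎

### B.6 Proof of the lower bound in Theorem 2

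Take $k=2$ and suppose $\mathcal E<\epsilon$. By (3), $B>1/\sigma_0$. The map $p\mapsto(p+\sigma_0^{-2})/(p+B^2)$ sends the complement of $[-B^2,-\sigma_0^{-2}]$ into $\mathbb C\setminus(-\infty,0]$. By Lemma 3(a), the principal square root
$$F(w)=\sqrt{\frac{G_1(w)G_2(w)+\sigma_0^{-2}}{G_1(w)G_2(w)+B^2}}$$
is holomorphic on the unit disc and has positive real part.

We have $F(0)=1/(\sigma_0B)$. Since $G_1(w_*)G_2(w_*)\ge B^2$, we also have $F(w_*)\ge1/\sqrt2$. Harnack's inequality for $\operatorname{Re}F$ gives
$$\frac1{\sqrt2}\le\frac{1+w_*}{1-w_*}\cdot\frac1{\sigma_0B}.$$
Together with Lemma 3(b), this yields
$$\frac{\delta N}{24U}\le1-w_*\le\frac{23}{\sigma_0N}.$$
So $\delta N^2/U\le552/\sigma_0$, which contradicts (2) for small $c$. ∎

### B.7 Proof of Theorem 4

Take $k=2$ for a stable rule and $k=3$ for PORL. The weights are absolutely summable, so each $G_i$ is continuous on the closed disc and $S_{i,t}\to G_i(1)$. If some $G_i(1)<2N$, the fixed game of Lemma 1 proves the claim. Assume therefore that $G_1(1),G_2(1)\ge2N$, and choose $t_0$ after which both gains are at least $N$.

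Put $B=N/8$. We first find $w=e^{\mathrm i\lambda}$ such that
$$\min_i|G_i(w)|=B,\qquad0<\lambda\le C/N^{k-1}. \tag{13}$$

For PORL, $G_i(1)=1/\alpha$, so $\beta\le\eta\le\alpha\le1/N$ and $\theta\le1/N^2$. On the unit circle,
$$|1-(1-\theta)w|^2=\theta^2+(1-\theta)|1-w|^2 .$$
Thus $|G_i(w)|\le2/(N|1-w|)$, and continuity gives (13).

For a stable rule, $F=\sqrt{G_1G_2+\sigma_0^{-2}}$ is holomorphic on the disc with positive real part. The harmonic function
$$Y=\operatorname{Re}\frac F{F+B/2}$$
is nonnegative, satisfies $Y(0)\le2/(\sigma_0B)$, and is at least $1/2$ wherever $|F|\ge B/2$. Suppose both $|G_i|$ exceed $B$ on the arc $|\lambda|\le\lambda_0$. Then $Y\ge1/2$ on the corresponding arc of any circle of radius close to one. The mean value property gives $\lambda_0\le4\pi/(\sigma_0B)$. The weights are real, so $|G_i(e^{\mathrm i\lambda})|$ is even in $\lambda$. Continuity again gives (13).

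By (2) and (13), $|1-w|<\delta N/(24U)$ once $c$ is small. By symmetry, assume $|G_1(w)|=B\le|G_2(w)|$. For large $R$ put
$$\chi_t=\min\{1,(t-t_0)_+/R\},\qquad r_1=0,\qquad r_{2,t}=\tfrac32U\chi_t\operatorname{Re}\frac{w^{-t}}{G_2(w)} .$$
A summable filter sends $\chi_tw^{-t}$ to $G(w)\chi_tw^{-t}$ with error at most $\sum_j|h_j|\min\{1,j/R\}$. This tends to zero as $R\to\infty$. Hence, uniformly in $t$,
$$u_{2,t}=\tfrac32U\chi_t\cos\lambda t+o(1),\qquad|(H^1u_2)_t|\le\tfrac3{16}UN+o(1),$$
and the increments of $r_2$ are at most $12U(|1-w|+1/R)/N$.

For a fixed large $R$, Lemma 2 therefore applies with $\sigma=0$ and $T=\infty$. It gives one game with $\mathrm{Gap}_t>\epsilon$ whenever $t\ge t_0+R$ and $|\cos\lambda t|\ge1/\sqrt2$. The last condition holds on an interval making up half of each period $\pi/\lambda$. Since $\lambda$ is small, these rounds have lower density at least $1/3$. ∎
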